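\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Convex Recovery of Moving Low-Rank Video\\ from Random Line Scans, without Registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-photon microscope can run faster if it scans a few random lines of each frame and fills in the rest by low-rank matrix completion. Living tissue moves, however. Displacements of $\delta$ pixels can multiply the rank by $(2\delta+1)^2$, and they are hard to correct in frames that are mostly missing. We show that one convex program recovers the moving video without estimating the motion. It minimizes the nuclear norm of shifted copies of the frames, with weights that decay geometrically. Consider $T$ periodic frames of $N$ pixels with rank $R$ and temporal coherence $\mu$, each displaced by up to $\delta$ whole pixels in an arbitrary way that is fixed before the scan. Noiseless recovery is exact with high probability from $O((\mu RN+\nu NT)\log(NT))$ samples taken in whole lines. Here $\nu$ is the largest share of energy that a combination of the spatial components, translated by $O(\delta\log(2T/R))$ pixels, can place on one line. For random textures on a large enough field of view the first term dominates. The rate then does not depend on $\delta$, and it matches the lower bound for a video that does not move when the dimensions are polynomially related. Ordinary nuclear norm minimization can have constant relative error on the same videos. With a wider window and the corresponding spatial assumption, we also prove recovery to any prescribed accuracy under discretized subpixel and smooth line-by-line motion, and under well-conditioned independent motion of the components.
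\end{abstract}

\section{Introduction}

The frame rate of a two-photon microscope is set by the number of lines it has to scan. Whang, Thomas, Yi and Charles~\cite{nora} proposed Neuroimaging with Oblong Random Acquisition (NORA) to lower that number. NORA elongates the focus, scans a different random subset of the lines in each frame, and reconstructs the video by nuclear norm minimization. For a video of rank $R$ with $N$ pixels and $T$ frames, they state a guarantee at about $R(N+T)\log^2(NT)$ samples, up to a coherence factor.

A central motivation for NORA is that competing fast microscopes are fragile under motion. Its authors observed good reconstructions with simulated rigid and line-by-line motion, contrary to their own expectation. A guarantee in terms of rank says little here, because a rank-$R$ video whose frames move by $\delta$ pixels can have rank $R(2\delta+1)^2$. The usual remedy is to register the frames first. But registration compares frames, and two NORA frames share few lines and may show different active cells. Must a tractable method pay for the inflated rank?

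We show that it need not. We replace each frame by a family of its own translates, with geometrically decaying weights, and minimize the nuclear norm of the enlarged matrix. The scan is unchanged and the program is convex. All of our guarantees assume that the motion is fixed before the lines are drawn, and that combinations of the spatial components, moved over a window larger than the motion, do not concentrate on one line.

For bounded whole-pixel motion of periodic frames, recovery is exact. The term of the sampling rate that comes from temporal coherence is $\mu RN\log(NT)$, as it is without motion (Theorem~\ref{thm:rigid}). The motion may be adversarial and may depend on the activity. Under two nondegeneracy conditions it can be read off afterwards. Models of subpixel, line-by-line and cell-by-cell motion are recovered to any prescribed accuracy (Theorem~\ref{thm:nonrigid}). Both results follow from a general theorem that assumes nothing about rank (Theorem~\ref{thm:main}). We verify the spatial assumption for randomly textured cells. For full-frame textures on a large field of view, we show that the rate is optimal and that the original program can fail (Propositions~\ref{prop:texture} and~\ref{prop:lower}).

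\section{Background}

\textbf{Matrix completion:}
Nuclear norm minimization recovers an incoherent low-rank matrix from random entries~\cite{cr,ct,gross,chen} and is stable under noise~\cite{cp}. Hariri~\cite{hariri} and Yan et al.~\cite{yan} recently proved the optimal rate $\mu rn\log n$ for $n\times n$ matrices of rank $r$. For a moving video, these results charge for the inflated rank. They also sample entries independently, whereas a microscope samples lines. The argument in~\cite{nora} likewise works with single-pixel samples and an isotropic sampling operator, and we do not rely on it.

\textbf{Low rank under motion:}
RASL~\cite{rasl} aligns images by repeatedly linearizing a nonconvex low-rank objective. Two-photon pipelines register complete frames to a template~\cite{gk,normcorre}. Multi-reference factor analysis~\cite{landa} estimates a low-rank covariance from complete, randomly generated signals under unknown shifts. High-rank completion~\cite{ebn} would treat each displacement as a separate subspace, which needs many frames per displacement. Tubal methods~\cite{tsvd} absorb shifts along the scanned lines, but not across them. We know of no earlier guarantee for completing a video under arbitrary two-dimensional displacements at the sampling rate of the still video.

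\textbf{Structured liftings:}
Stacking shifted copies of a signal is an established idea. It underlies Hankel completion~\cite{chenchi}, the convolution nuclear norm~\cite{cnnm}, and structured low-rank methods in MRI~\cite{sake,survey}. Closest in spirit is MUSSELS~\cite{mussels}, which absorbs motion-induced phase errors between the shots of one image. The guarantees in~\cite{chenchi,cnnm} need the lifted matrix to be incoherent. That can fail here. If one frame moves farther than the rest, its outermost copies may be independent of all other columns, and then they have leverage one. We use the weights to deal with such columns, and derive the incoherence of the remaining columns from that of the still video.

\section{Reconstruction Design}

\textbf{Data acquisition:}
A frame has $L$ lines of $W$ pixels, so $N=LW\ge2$. We index it periodically by $\ZZ_L\times\ZZ_W$; Appendix~\ref{app:border} treats open borders. Let $X=[x_1,\dots,x_T]$ be the video that a complete scan would record, including the motion and the optical blur $B$, a convolution of radius $w$. Our target is $X$. It determines the sharp video under rigid motion when $B$ is invertible.

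As in NORA, each frame is scanned on $m$ distinct lines, chosen uniformly and independently of the other frames and of $X$. Put $p=m/L$. The speedup is $1/p$ and the number of samples is $M=pNT$. Let $\Omega\subset\ZZ_L\times[T]$ be the set of scanned pairs (line, frame), and let $\cS$ set all other lines to zero. The data are
\[
Y=\cS(X)+E,\qquad \|E\|_F\le\epsilon .
\]
We write $\|\cdot\|$ for Euclidean and operator norms, and $C,c$ for positive absolute constants that may change between statements.

\textbf{Lifting the video:}
Let $\tau_g$ be translation by $g=(g_1,g_2)$, with $g_1$ across the lines. To allow motion that varies from line to line, we also use modulations. For $h=(g,\xi)\in\ZZ_L\times\ZZ_W\times\ZZ_L$, let
\[
(\sigma_hx)(\ell,j)=e^{2\pi\mathrm{i}\xi\ell/L}\,x(\ell-g_1,j-g_2).
\]
For integers $a,b\ge0$, let $K(a,b)$ consist of the $h$ that have representatives with $|g_1|,|g_2|\le a$ and $|\xi|\le b$. Let $\fA(a,b)$ be the span of the corresponding $\sigma_h$. These spaces are closed under adjoints, and their parameters add under products. Rigid motion only needs $b=0$, in which case $\sigma_h=\tau_g$.

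Fix $K=K(a,b)$ and an integer $J\ge1$, and put $H=K(Ja,Jb)$. For $h\in H$, let $|h|$ be the least $j\ge0$ with $h\in K(ja,jb)$. We call $\{h:|h|=j\}$ the $j$th shell. Define
\[
\omega_h=\omega_0\,2^{-|h|},\qquad \sum_{h\in H}\omega_h^2=1,\qquad
\G(X)=\big[\,\omega_h\sigma_hX\,\big]_{h\in H}\in\mathbb{C}^{N\times T|H|}.
\]
The map $\G$ preserves the Frobenius norm. The reconstruction is
\begin{equation}\label{eq:program}
\widehat X\in\arg\min_{X'}\ \|\G(X')\|_*\quad\text{subject to}\quad\|\cS(X')-Y\|_F\le\epsilon .
\end{equation}

\textbf{Recovery guarantee:}
Temporal incoherence of a still video means that every frame is a combination of the frames with small coefficients. We keep this definition, but allow the coefficients to be operators that move the image. For the spatial side, let $P_\ell$ be the projection onto line $\ell$. The \emph{line coherence} of a subspace $\mathcal V\neq0$ is
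\[
\nu(\mathcal V)=\max_\ell\ \max_{0\ne v\in\mathcal V}\frac{\|P_\ell v\|^2}{\|v\|^2}\in[1/L,1].
\]

\begin{theorem}\label{thm:main}
Let $\beta\ge1$, $\lambda>0$, $\nu\ge1/L$ and $\epsilon\ge0$, and let $J$ satisfy
\begin{equation}\label{eq:J}
2^J\ge200J^3/\sqrt\lambda .
\end{equation}
Suppose that the fixed video $X$ has the following properties.
\begin{itemize}
\item[\textup{(T)}] There are $O_{ts}\in\fA(a,b)$ such that, for every $t$,
\[
\sum_sO_{ts}O_{ts}^*\preceq\lambda I,\qquad
\Big\|x_t-\sum_sO_{ts}x_s\Big\|\le\epsilon\sqrt{\lambda/N}.
\]
\item[\textup{(S)}] The column space of $\G(X)$ has line coherence at most $\nu$.
\end{itemize}
If
\begin{equation}\label{eq:rate}
p\ge C\beta(\lambda+\nu)\log(NT),
\end{equation}
then with probability at least $1-(NT)^{-\beta}$, for all noise with $\|E\|_F\le\epsilon$, every solution of~\eqref{eq:program} satisfies
\begin{equation}\label{eq:error}
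\|\widehat X-X\|_F\le112\sqrt{\min(N,T|H|)/p}\;\epsilon .
\end{equation}
In particular, $\widehat X=X$ when $\epsilon=0$.
\end{theorem}

The operators $O_{ts}$ only have to exist. The program never uses them. For $\lambda\le1$, the least $J$ in~\eqref{eq:J} is $O(\log(2/\lambda))$, whatever the size of the frame. We use this least $J$ in the next section. The proof is in Appendix~\ref{app:main}.

\section{Results}

Let $X^0=[x_1^0,\dots,x_T^0]$ be the blurred video of the still tissue. Write $R$ for its rank, $\cU$ for its column space, and $\Lambda$ for the orthogonal projection of rank $R$ with $X^0=X^0\Lambda$. Its temporal coherence $\mu$ is defined by $\max_t\Lambda_{tt}=\mu R/T$. Put
\[
\cU(a,b)=\operatorname{span}\{\sigma_hu:\ u\in\cU,\ h\in K(a,b)\}.
\]
The results of this section are proved in Appendix~\ref{app:results}.

\textbf{Rigid motion:}
Whole-pixel motion leaves the temporal parameter $\lambda$ unchanged.

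\begin{theorem}\label{thm:rigid}
Let $x_t=\tau_{g_t}x_t^0$, where the $g_t\in\{-\delta,\dots,\delta\}^2$ are arbitrary and fixed. Take $K=K(2\delta,0)$, $\lambda=\mu R/T$ and $\nu=\nu\big(\cU((2J+1)\delta,0)\big)$. If
\begin{equation}\label{eq:M}
M\ge C\beta\,(\mu RN+\nu NT)\log(NT),
\end{equation}
then the conclusion of Theorem~\ref{thm:main} holds. In particular, noiseless recovery is exact.

Suppose in addition that the spaces $\tau_g\cU$, $g\in\{-2\delta,\dots,2\delta\}^2$, form a direct sum, and that the graph on $[T]$ with edges $\{\Lambda_{ts}\ne0\}$ is connected. Then one singular value decomposition computed from $X$ gives all the $g_t$, and hence $X^0$, up to a common translation.
\end{theorem}

No condition is placed on the singular values of $X^0$. No displacement has to occur more than once.

\textbf{Non-rigid motion:}
The same program handles richer models when its window is widened according to the required accuracy.

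\begin{theorem}\label{thm:nonrigid}
Let $\epsilon>0$ and $\|E\|_F\le\epsilon/2$. Let $n\ge2$ be an integer, and assume one of the following models.
\begin{itemize}
\item[\textup{(a)}] \emph{Flows.} Here $x_t=e^{\mathcal L_t}x_t^0$, where $\mathcal L_t\in\fA(a_0,b_0)$, $\|\mathcal L_t\|\le\delta$ and $\|\mathcal L_t+\mathcal L_t^*\|\le1$. Take $\lambda=16\mu R/T$ and
$n\ge\max\{2e\delta,\ \log_2(2\sqrt N\|X^0\|_F/\epsilon)\}$.
\item[\textup{(b)}] \emph{Independently moving components.} Here $x_t=\sum_{r=1}^RA_{tr}u_r$ with $A_{tr}\in\fA(a_0,b_0)$, and $\cU=\operatorname{span}\{u_r\}$. The block matrix $\mathbf A=[A_{tr}]$ satisfies $I\preceq\mathbf A^*\mathbf A\preceq\kappa I$, and $\sum_rA_{tr}A_{tr}^*\preceq\lambda I$ for all $t$. Take
$n\ge\kappa\log(\sqrt{N/\lambda}\,\|X\|_F/\epsilon)$.
\end{itemize}
Let $K=K(2na_0,2nb_0)$ and $\nu=\nu\big(\cU((2J+1)na_0,(2J+1)nb_0)\big)$. Under~\eqref{eq:rate}, with probability at least $1-(NT)^{-\beta}$, the bound~\eqref{eq:error} holds with $113$ in place of $112$.
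\end{theorem}

For an example of (a), let $\mathcal L_t=v_1(\ell)\partial_1+v_2(\ell)\partial_2$. Here $\partial_1,\partial_2$ are centered differences, and $v_1,v_2$ are real trigonometric polynomials of degree $b_0$ that may change arbitrarily with $t$. The hypotheses hold with $a_0=1$ if $\|v_1\|_\infty+\|v_2\|_\infty\le\delta$ and $|v_1(\ell+1)-v_1(\ell)|\le1$. Constant $v$ is a discretized subpixel shift. Varying $v$ is a discretized displacement that changes smoothly from line to line. Any discretization error counts as part of $E$.

For an example of (b), let $A_{tr}=\pm\sqrt{2/T}\,\tau_{g_{tr}}$, with independent fair signs and an arbitrary fixed bounded trajectory for each component. The matrix Chernoff inequality gives $\kappa=3$ and $\lambda=2R/T$, except with probability $2RNe^{-T/(10R)}$.

\textbf{The spatial assumption:}
Line coherence is small for textured cells whose area is large compared with the window. Let $\Gamma_1,\dots,\Gamma_R$ be sets of at least $N_0$ pixels each. Suppose that no pixel lies in more than $k_0$ of them, and that no line contains more than a fraction $1/\ell_0$ of any of them. Let $u_r$ be supported on $\Gamma_r$, with independent $\mathcal N(0,1/|\Gamma_r|)$ entries.

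\begin{proposition}\label{prop:texture}
Let $Q=K(a,b)$, and assume that $b=0$ or that every $\Gamma_r$ is the whole frame. Suppose that $\eta=k_0|Q|/N_0\le c/\log^2N$. With probability at least $1-1/N$, the matrix $\Phi=[\sigma_hu_r]_{h\in Q,\,r\le R}$ satisfies
\[
\|\Phi^*\Phi-I\|\le C\sqrt\eta\log N,\qquad
\nu(\operatorname{range}\Phi)\le C\Big(\frac{2b+1}{\ell_0}+\eta\Big)\log N .
\]
\end{proposition}

Blurred components $Bu_r$ are covered by increasing $a$ by $w$, since line coherence is monotone under inclusion. Consider rigid motion of full-frame textures, so that $N_0=N$, $k_0=R$ and $\ell_0=L$. Let $D=2(2J+1)\delta+2w+1$ be the side of the window. If
\begin{equation}\label{eq:large}
L\ge\frac{T}{\mu R}\log N\qquad\text{and}\qquad N\ge CTD^2\log^2N,
\end{equation}
then $\nu\le C\mu R/T$ with probability at least $1-1/N$. Condition~\eqref{eq:M} becomes
\begin{equation}\label{eq:free}
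M\ge C\beta\,\mu RN\log(NT),
\end{equation}
in which the motion no longer appears.

\textbf{Optimality and comparison with the original program:}
The NORA program minimizes $\|Y-\cS(BX')\|_F^2+\gamma\|X'\|_*$ over sharp videos $X'$.

\begin{proposition}\label{prop:lower}
Let $B$ be invertible, let $E=0$, and let $u_1,\dots,u_R$ be independent $\mathcal N(0,I/N)$ images.
\begin{itemize}
\item[\textup{(a)}] Let a still video show each $Bu_r$ alone in $q$ frames and be zero in the rest, so that $\mu R/T=1/q$. If $p\le\min\{1/2,(\log L)/(4q)\}$, no estimator is exact with probability above $L^{-1/2}$.
\item[\textup{(b)}] Let $2\delta<\min(L,W)$, $q=(2\delta+1)^2$ and $T=qR$. Let the sharp video $X^\sharp$ have the frames $\tau_gu_r$ with $g\in\{-\delta,\dots,\delta\}^2$, so that $\mu=1$ and $\EE\|X^\sharp\|_F^2=T$. Assume~\eqref{eq:large}. If $p\ge C\log(NT)/q$, then $B^{-1}\widehat X=X^\sharp$ with probability at least $1-2/N$, where $\widehat X$ solves~\eqref{eq:program} with $\epsilon=0$. In contrast, for every $p$ and every $\gamma>0$, a solution $\widetilde X$ of the NORA program has
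\[
\EE\|\widetilde X-X^\sharp\|_F\ge(0.9-\sqrt p)\sqrt T .
\]
\end{itemize}
\end{proposition}

Part (a) is the missed-row argument of Cand\`es and Tao~\cite{ct}. It shows that~\eqref{eq:free} is optimal up to a constant when $W$ and $T$ are polynomial in $L$, even for a method that is told the motion. In part (b), the original program has constant relative error at a speedup of two. The lifted program is exact up to a speedup of order $\delta^2/\log(NT)$.

\section{Discussion}

Rank can greatly overstate the cost of motion. Moving a frame changes the linear relations among the frames, but only by replacing scalar coefficients with local operators of the same size. The lift turns these back into ordinary relations among columns. The exceptions lie at the edge of the window, where the weights make them harmless.

The remaining cost is in the spatial term $\nu NT$. For rigid motion of full-frame textures, it is of order $(W+RD^2)T$ up to logarithms. A term of this kind is unavoidable in model (b) of Theorem~\ref{thm:nonrigid}. With convolutions of radius $\delta$ and independent translates, each frame there has $R(2\delta+1)^2$ free parameters. We do not know whether a convex program can avoid this term for rigid motion.

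\textbf{Limitations:}
Assumption (S) is stronger than incoherence of the still video. It fails, for example, for an unblurred uniform rectangle, because the difference of two adjacent translates lives on two lines. We have verified it only for the Gaussian textures of Proposition~\ref{prop:texture}. The results do not cover axial motion, jitter that is arbitrary from one line to the next, or motion that depends on the scan pattern. The bound~\eqref{eq:error} is a worst-case bound of the type in~\cite{nora,cp}, not an optimal rate for photon noise. Our constants are too large to certify a speedup for a particular instrument, and we have run no simulations.

\appendix
\section{Appendix: Implementation Details}

Program~\eqref{eq:program} is a semidefinite program of polynomial size, since $|H|\le\min\{J^3|K|,N^2\}$. A first-order solver needs only $\G$ and its adjoint $\G^*([S_h]_h)=\sum_h\omega_h\sigma_h^*S_h$, which satisfy $\G^*\G=I$. The rank is not an input. Property (T) persists when $\lambda$ increases, so at the cost of doubling $C$ one may compute $J$ from $\lambda=p/(2C\beta\log(NT))$.

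\section{Appendix: Proof of the Recovery Guarantee}\label{app:main}

We first deduce Theorem~\ref{thm:main} from two lemmas and then prove them. Put $Z=\G(X)$ and index its columns by $(t,h)$. The first lemma says that the columns inside the outer shell are redundant.

\begin{lemma}\label{lem:shell}
Assume \textup{(T)}. Let $v$ be a unit vector supported on the columns $(t,h)$ with one fixed $t$ and $|h|<J$. Then there is $v'$ with $\|v'\|\le\frac72\sqrt\lambda$ and $\|Zv-Zv'\|\le\epsilon\sqrt{\lambda/N}$.
\end{lemma}

The second lemma is a completion result in which one scanned line reveals many blocks. Consider $n_1\times n_2$ matrices with $n_1\le N$ and $n_2\le N^2T$, and put $n_0=\min(n_1,n_2)$. Partition the rows by coordinate projections $P_i$. Partition the columns by coordinate projections $Q_j$ and one further projection $Q_\partial$, which may be zero. Give each pair $(i,j)$ a label $\alpha(i,j)\in\ZZ_L\times[T]$, so that no label repeats when $i$ is fixed or when $j$ is fixed. Define
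\[
\Pi_\alpha S=\sum_{\alpha(i,j)=\alpha}P_iSQ_j,\qquad
\Pi_\Omega=\sum_{\alpha\in\Omega}\Pi_\alpha,\qquad \Pi_\partial S=SQ_\partial .
\]

\begin{lemma}\label{lem:tied}
Let $\theta\ge1/L$. Let $Z_0=U\Sigma V^*$ be the compact singular value decomposition of a fixed matrix, with $\|P_iU\|^2\le\theta$ and $\|Q_jV\|^2\le\theta$ for all $i,j$. Nothing is assumed about $Q_\partial V$. Let $\cB S=\sum_kA_kSB_k$ be a fixed linear map with $\sum_k\|A_k\|\|B_k\|\le\sqrt\theta/24$. If $p\ge C\beta\theta\log(NT)$, then with probability at least $1-(NT)^{-\beta}$, every $F$ with $\cB^*F=\Pi_\partial F$ satisfies
\begin{equation}\label{eq:sharp}
\|Z_0+F\|_*-\|Z_0\|_*\ge\frac{\sqrt p}{8}\|F\|_F-5\sqrt{n_0}\,\|\Pi_\Omega F\|_F .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z_0=U\Sigma V^*$ retain the singular values of $Z$ that exceed $2\epsilon/\sqrt N$. Then $\|Z-Z_0\|_*\le2\sqrt{n_0}\,\epsilon$. Since $V^*=\Sigma^{-1}U^*Z$, every $v$ as in Lemma~\ref{lem:shell} satisfies
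\begin{equation}\label{eq:V}
\|V^*v\|\le\|v'\|+\|\Sigma^{-1}\|\,\|Zv-Zv'\|\le4\sqrt\lambda .
\end{equation}

Take the lines as row blocks. Let $Q_\partial$ select the columns with $|h|=J$. Let $Q_{(t,j)}$ select the columns $(t,h)$ with $|h|<J$ and $g_1=j$. Because $P_\ell\sigma_h=\sigma_hP_{\ell-g_1}$, the block $(\ell,(t,j))$ of a lifted video depends only on line $\ell-j$ of frame $t$. Give it the label $(\ell-j,t)$. These labels do not repeat in a block row or a block column, and $\|\Pi_\Omega\G(X')\|_F\le\|\cS(X')\|_F$ for all $X'$. By (S) and~\eqref{eq:V}, the coherence hypotheses of Lemma~\ref{lem:tied} hold with $\theta=\max(\nu,16\lambda)$.

Take $\cB=\G\G^*\Pi_\partial$. Its $h$th block is
\[
(\cB S)_h=\sum_{|h'|=J}\omega_h\omega_{h'}\,\sigma_h\sigma_{h'}^*S_{h'} .
\]
The operator $\sigma_h\sigma_{h'}^*$ is a unimodular multiple of $\sigma_{h-h'}$. Grouping by $k=h-h'$ gives $\cB S=\sum_k\sigma_kSB_k$. Each $B_k$ has at most one nonzero entry per row and column, of modulus at most $\omega_0^22^{-J}$. There are at most $(2J)^3|K|$ values of $k$. Also $\omega_0^2\le4/|K|$, because $\omega_h\ge\omega_0/2$ on $K$. By~\eqref{eq:J},
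\[
\sum_k\|B_k\|\le32J^32^{-J}\le\sqrt\lambda/6\le\sqrt\theta/24 .
\]

Now put $F=\G(\widehat X-X)$. Then $\cB^*F=\Pi_\partial\G\G^*F=\Pi_\partial F$, and $\|\Pi_\Omega F\|_F\le2\epsilon$. Since $X$ is feasible, $\|Z+F\|_*\le\|Z\|_*$. The left side of~\eqref{eq:sharp} is therefore at most $2\|Z-Z_0\|_*\le4\sqrt{n_0}\,\epsilon$. Hence $\sqrt p\,\|F\|_F/8\le14\sqrt{n_0}\,\epsilon$, which is~\eqref{eq:error}.
\end{proof}

\subsubsection*{Standard tools}

\emph{Poisson identities} (see~\cite{lp}). Let $z=(z_\alpha)$ have independent Poisson coordinates of mean $p_0$, and put $\nabla_\alpha f(z)=f(z+e_\alpha)-f(z)$. For vector-valued polynomials $f$,
\begin{align}
\EE[z_\alpha f(z)]&=p_0\,\EE f(z+e_\alpha),\label{eq:mecke}\\
\sum_\alpha\EE\|\nabla_\alpha f\|^2&\le\frac{d}{p_0}\,\EE\|f\|^2\qquad\text{if }\deg f\le d.\label{eq:grad}
\end{align}
To see~\eqref{eq:grad}, expand $f$ in products of the orthonormal Charlier polynomials, which satisfy $\nabla c_k=\sqrt{k/p_0}\,c_{k-1}$.

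\emph{Matrix Chernoff inequality}~\cite{tropp}. Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $\varrho$. If the sum has mean $sI$, its spectrum lies in $[s/2,3s/2]$ except with probability $2ne^{-s/(10\varrho)}$.

\emph{Noncommutative Khintchine inequalities}~\cite{hp,chaos}. Let $\gamma_i,\gamma_j'$ be independent standard Gaussians. Suppose that all matrix dimensions and index sets have size at most $n$, and let $s\ge\max(2,\log n)$. Then
\begin{align}
\Big(\EE\Big\|\sum_i\gamma_iA_i\Big\|^s\Big)^{1/s}&\le C\sqrt s\,\max\Big\{\Big\|\sum A_iA_i^*\Big\|,\Big\|\sum A_i^*A_i\Big\|\Big\}^{1/2},\label{eq:nck1}\\
\Big(\EE\Big\|\sum_{i,j}\gamma_i\gamma_j'A_{ij}\Big\|^s\Big)^{1/s}&\le Cs\,\varsigma,\label{eq:nck2}
\end{align}
where $\varsigma$ is the largest of $\|\sum A_{ij}A_{ij}^*\|^{1/2}$, $\|\sum A_{ij}^*A_{ij}\|^{1/2}$, and the norms of the block matrices $[A_{ij}]_{i,j}$ and $[A_{ji}]_{i,j}$.

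\subsection{Bounding the leverage of moving frames}

The proof conjugates a banded operator by exponential weights, as in the method of Combes and Thomas~\cite{combes}.

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
The $\sigma_h$ are orthonormal for the inner product $\operatorname{tr}(A^*A')/N$. We may therefore identify a vector $(v_{s,h})$ isometrically with the tuple of operators $A_s=\sum_hv_{s,h}\sigma_h$. Define $\mathsf D\sigma_h=\omega_h\sigma_h$. Then $Z$ sends $(A_s)_s$ to $\sum_s(\mathsf DA_s)x_s$. The given $v$ is a single operator $A$ in position $t$, supported on the shells $0,\dots,J-1$.

Let $\mathcal RA=(AO_{ts})_s$. By (T),
\[
\sum_s\operatorname{tr}(AO_{ts}O_{ts}^*A^*)\le\lambda\operatorname{tr}(AA^*),
\]
so $\|\mathcal R\|\le\sqrt\lambda$. Since $K=-K$, the map $\mathcal R$ sends shell $j$ into the shells $j-1$, $j$ and $j+1$. Write $\mathcal R=\mathcal R_{-1}+\mathcal R_0+\mathcal R_1$ accordingly. Each part is an orthogonal direct sum of compressions of $\mathcal R$, so it has norm at most $\sqrt\lambda$. Put
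\[
v'=\mathsf D^{-1}\mathcal R\mathsf DA=\big(\tfrac12\mathcal R_{-1}+\mathcal R_0+2\mathcal R_1\big)A .
\]
This tuple is supported on $H$, and $\|v'\|\le\frac72\sqrt\lambda$. Finally,
\[
Zv-Zv'=(\mathsf DA)\Big(x_t-\sum_sO_{ts}x_s\Big),
\]
and the operator norm of $\mathsf DA$ is at most $\sum_h|v_{t,h}|\omega_h\le1$.
\end{proof}

\subsection{Bounding the sampling operator}

This subsection and the next prove Lemma~\ref{lem:tied}. The case $Z_0=0$ is trivial. Put $\bar U=UU^*$ and $\bar V=VV^*$, and let
\[
\cP S=\bar US+S\bar V-\bar US\bar V,\qquad \cP^\perp S=(I-\bar U)S(I-\bar V).
\]
Choose an integer $d=O(\beta\log(NT))$ with $2^d\ge8N$ and $dN2^{-d}\le(NT)^{-\beta}/3$. Let $p_0=p/2$. For large $C$, the sampling hypothesis gives
\[
\zeta:=\sqrt{\theta d/p_0}\le1/100 .
\]

\textbf{Poisson sampling:}
Let $z_\alpha$, for $\alpha\in\ZZ_L\times[T]$, be independent Poisson variables of mean $p_0$. Each label lies in $\Omega'=\{\alpha:z_\alpha>0\}$ independently, with probability $p_1=1-e^{-p/2}\in[p/3,p/2]$. If $\Omega'$ has at most $m$ lines in a frame, extend them uniformly to $m$ lines. Otherwise draw $m$ fresh lines for that frame. By symmetry, the result has the law of $\Omega$. The scalar Chernoff bound gives $\Omega'\subset\Omega$ except with probability $Te^{-m/6}$. This is at most $(NT)^{-\beta}/3$, since $\theta\ge1/L$ implies $m\ge C\beta\log(NT)$. Inequality~\eqref{eq:sharp} persists when the sampled set grows. It thus suffices to prove it for $\Omega'$, which we now call $\Omega$.

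\textbf{The tangent space:}
If $S=\Pi_\alpha S$, its nonzero blocks lie in distinct block rows and distinct block columns. Hence
$\|\cP S\|_F^2\le\|\bar US\|_F^2+\|S\bar V\|_F^2\le2\theta\|S\|_F^2$,
and so $\|\cP\Pi_\alpha\cP\|\le2\theta$. On the range of $\cP$, the operator $\cP(\Pi_\Omega+p_1\Pi_\partial)\cP$ has mean $p_1I$. Split its deterministic term into pieces of norm at most $2\theta$ and apply the matrix Chernoff inequality. Except with probability $2N^3Te^{-p/(60\theta)}\le(NT)^{-\beta}/3$,
\[
\|(\Pi_\Omega+\Pi_\partial)\cP F\|_F\ge\sqrt{p/6}\,\|\cP F\|_F\qquad\text{for all }F.
\]
By the triangle inequality,
\[
\sqrt{p/6}\,\|F\|_F\le\|\Pi_\Omega F\|_F+\|\Pi_\partial F\|_F+\tfrac32\|\cP^\perp F\|_F .
\]
If $\cB^*F=\Pi_\partial F$, then $\|\Pi_\partial F\|_F\le\sqrt\theta\,\|F\|_F\le\sqrt p\,\|F\|_F/100$. For such $F$ we obtain
\begin{equation}\label{eq:inj}
\tfrac23\|\cP^\perp F\|_*\ge\tfrac16\sqrt p\,\|F\|_F-\|\Pi_\Omega F\|_F .
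\end{equation}

\subsection{Bounding the certificate}

We correct a residual repeatedly, as in the golfing scheme~\cite{gross}, but we use the whole sample at every step. For a matrix polynomial $S(z)$, define
\[
(\Delta S)(z)=\sum_\alpha\Pi_\alpha\Big(S(z)-\frac{z_\alpha}{p_0}S(z-e_\alpha)\Big).
\]
Iterating $\cP\Delta$ is a Poisson version of the distinct-label statistics of Yan et al.~\cite{yan}. We bound the iterates as operators on low-degree polynomials. This is related to Hariri's operator bound on trace moments~\cite{hariri}, and it accommodates both the tied blocks and the extra map $\cB$.

Write $\|f\|_2^2=\EE\|f\|^2$. Let $\|S\|_{(d)}$ be the supremum of $|\EE f^*Sg|$ over vector polynomials $f,g$ of degree at most $d$ with $\|f\|_2,\|g\|_2\le1$. This seminorm is invariant under adjoints and equals $\|S\|$ for constant $S$. For constant $A,A'$ it satisfies $\|ASA'\|_{(d)}\le\|A\|\|S\|_{(d)}\|A'\|$. Following the use of row and column norms in~\cite{chen}, set
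\begin{align*}
\mathsf N(S)&=\max_{i,j}\big\{\|S\|_{(d)},\ \theta^{-1/2}\|P_iS\|_{(d)},\ \theta^{-1/2}\|SQ_j\|_{(d)},\ \theta^{-1}\|P_iSQ_j\|_{(d)}\big\},\\
\mathsf N'(S)&=\max_{i,j}\big\{\|S\|_{(d)},\ \theta^{-1/2}\|P_iS\bar V\|_{(d)},\ \theta^{-1/2}\|\bar USQ_j\|_{(d)}\big\}.
\end{align*}

\begin{lemma}\label{lem:contract}
Every matrix polynomial $S$ satisfies
\[
\mathsf N(\cP S)\le3\,\mathsf N'(S),\qquad \mathsf N'\big((\Delta+\cB)S\big)\le\tfrac1{12}\,\mathsf N(S).
\]
\end{lemma}

\begin{proof}
Since $\|P_i\bar U\|,\|\bar VQ_j\|\le\sqrt\theta$, each of $\bar US$, $S\bar V$ and $\bar US\bar V$ has $\mathsf N$ at most $\mathsf N'(S)$. For instance, $\|P_iS\bar VQ_j\|_{(d)}\le\|P_iS\bar V\|_{(d)}\|\bar VQ_j\|\le\theta\,\mathsf N'(S)$. This proves the first inequality.

For the second, we may assume $\mathsf N(S)\le1$. Then $\mathsf N'(\cB S)\le\theta^{-1/2}\|\cB S\|_{(d)}\le1/24$. It remains to show $\mathsf N'(\Delta S)\le2\zeta+\zeta^2$, which is below $1/24$. Take $f,g$ as in the definition of $\|\cdot\|_{(d)}$, and write $\nabla_{ij}=\nabla_{\alpha(i,j)}$. By~\eqref{eq:mecke},
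\[
-\EE f^*(\Delta S)g=\sum_\alpha\EE\big[(f+\nabla_\alpha f)^*(\Pi_\alpha S)(g+\nabla_\alpha g)-f^*(\Pi_\alpha S)g\big]=I_1+I_2+I_3,
\]
where
\[
I_1=\sum_{i,j}\EE(\nabla_{ij}f)^*P_iSQ_jg,\quad
I_2=\sum_{i,j}\EE f^*P_iSQ_j\nabla_{ij}g,\quad
I_3=\sum_{i,j}\EE(\nabla_{ij}f)^*P_iSQ_j\nabla_{ij}g .
\]
Differences do not raise the degree. Labels do not repeat in a block row or column, so~\eqref{eq:grad}, applied to each $P_if$ and each $Q_jg$, gives
\[
\sum_{i,j}\|P_i\nabla_{ij}f\|_2^2\le d/p_0,\qquad\sum_{i,j}\|Q_j\nabla_{ij}g\|_2^2\le d/p_0 .
\]
By orthogonality of the blocks and the Cauchy--Schwarz inequality,
\[
|I_1|\le\sqrt\theta\sum_j\Big\|\sum_iP_i\nabla_{ij}f\Big\|_2\|Q_jg\|_2\le\zeta,\qquad
|I_3|\le\theta\sum_{i,j}\|P_i\nabla_{ij}f\|_2\|Q_j\nabla_{ij}g\|_2\le\zeta^2 .
\]
Symmetrically, $|I_2|\le\zeta$. Thus $\|\Delta S\|_{(d)}\le2\zeta+\zeta^2$.

Next suppose that $f=P_if$ for one $i$, and that $g=\bar Vg$. Only that $i$ contributes to the sums, and $\|Q_j\nabla_{ij}g\|_2\le\sqrt\theta\,\|\nabla_{ij}g\|_2$. Applying~\eqref{eq:grad} to $f$ and $g$ gives
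\begin{align*}
|I_1|&\le\theta\sum_j\|\nabla_{ij}f\|_2\|Q_jg\|_2\le\sqrt\theta\,\zeta,\\
|I_2|&\le\sqrt\theta\,\Big\|\sum_jQ_j\nabla_{ij}g\Big\|_2\le\sqrt\theta\,\zeta,\\
|I_3|&\le\theta^{3/2}\sum_j\|\nabla_{ij}f\|_2\|\nabla_{ij}g\|_2\le\sqrt\theta\,\zeta^2 .
\end{align*}
Hence $\|P_i(\Delta S)\bar V\|_{(d)}\le\sqrt\theta\,(2\zeta+\zeta^2)$. Exchanging rows and columns gives the same bound for $\bar U(\Delta S)Q_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tied}]
Put $S_0=UV^*$. For $1\le k\le d$, let
\[
G_k=(\Delta+\cB)S_{k-1},\qquad S_k=\cP G_k .
\]
These are polynomials of degree at most $k$. Since $\mathsf N(S_0)\le1$, Lemma~\ref{lem:contract} gives $\|G_k\|_{(d)}\le4^{-k}/3$.

If $g$ and $G_kg$ have degree at most $d$, then $\|G_kg\|_2\le\|G_k\|_{(d)}\|g\|_2$, by testing against $G_kg$. The same holds for $G_k^*$. Let $s=\lfloor d/k\rfloor$, and apply $s$ alternating factors $G_k^*,G_k,\dots$ to each coordinate vector of $\mathbb C^{n_1}$. Summing the squared norms gives
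\[
\EE\|G_k\|^{2s}\le\EE\operatorname{tr}(G_kG_k^*)^s\le N(4^{-k}/3)^{2s}.
\]
As $2sk\ge d$, Markov's inequality shows that $\|G_k\|>2^{-k}/3$ has probability at most $N2^{-d}$. Except with probability $(NT)^{-\beta}/3$, we therefore have $\|G_k\|\le2^{-k}/3$ for all $k\le d$.

On this event, put $S_+=\sum_{k=0}^{d-1}S_k$ and define the certificate $\Xi=S_+-\sum_{k=1}^dG_k$. Using $\|S_k\|\le2\|G_k\|$ and $p\ge1/N$, we get
\[
\cP\Xi=UV^*-S_d,\quad\|\cP^\perp\Xi\|\le\tfrac13,\quad\|S_+\|\le\tfrac53,\quad\|\Xi\|\le2,\quad
\|S_d\|_F\le\tfrac13\sqrt N2^{-d}\le\tfrac1{24}\sqrt p .
\]
We have $\Xi=(I-\Delta-\cB)S_+$ and $\sum_\alpha\Pi_\alpha+\Pi_\partial=I$. Hence
\[
\Xi=\Xi_\Omega+(\Pi_\partial-\cB)S_+,\qquad
\Xi_\Omega=\sum_\alpha\frac{z_\alpha}{p_0}\,\Pi_\alpha S_+(z-e_\alpha).
\]
Here $\Xi_\Omega=\Pi_\Omega\Xi_\Omega$ and $\|\Xi_\Omega\|\le2+\frac{25}{24}\cdot\frac53\le4$. If $\cB^*F=\Pi_\partial F$, the term $(\Pi_\partial-\cB)S_+$ is orthogonal to $F$. It follows that $|\langle\Xi,F\rangle|\le4\sqrt{n_0}\,\|\Pi_\Omega F\|_F$. Substituting $UV^*=\Xi-\cP^\perp\Xi+S_d$ in the subgradient inequality gives
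\begin{align*}
\|Z_0+F\|_*-\|Z_0\|_*&\ge\operatorname{Re}\langle UV^*,F\rangle+\|\cP^\perp F\|_*\\
&\ge\tfrac23\|\cP^\perp F\|_*-4\sqrt{n_0}\,\|\Pi_\Omega F\|_F-\tfrac1{24}\sqrt p\,\|F\|_F .
\end{align*}
With~\eqref{eq:inj}, this proves~\eqref{eq:sharp}. The three exceptional events have total probability at most $(NT)^{-\beta}$.
\end{proof}

\section{Appendix: Proofs for the Motion Models}\label{app:results}

\subsection{Verifying the temporal assumption}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
From $X^0=X^0\Lambda$ we get
\[
x_t=\sum_s\Lambda_{st}\,\tau_{g_t-g_s}x_s,\qquad\sum_s|\Lambda_{st}|^2=\Lambda_{tt}\le\mu R/T .
\]
Translations are unitary, so (T) holds with zero residual. The columns of $\G(X)$ lie in $\cU((2J+1)\delta,0)$, which gives (S). Theorem~\ref{thm:main} now applies.

To find the motion we use the shape interaction matrix of Costeira and Kanade~\cite{ck}. Form the matrix with columns $\tau_gx_t$, for $g\in\{-\delta,\dots,\delta\}^2$ and $t\in[T]$. Compute the projection onto the orthogonal complement of its kernel. For the analysis, group the columns by the value of $g+g_t$. The groups span independent subspaces, so the kernel splits over the groups and the projection is block diagonal. A nonzero entry in position $((t,g),(s,g'))$ therefore reveals $g_t-g_s=g'-g$. The group with $g+g_t=0$ is $X^0$, and its block is $\Lambda$. Such an entry thus exists for every edge of a connected graph on $[T]$, which determines all the differences $g_t-g_s$.
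\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonrigid}]
(a) The bound on the Hermitian part of $\mathcal L_t$ gives $\|e^{\pm\mathcal L_t}\|\le e^{1/2}$. Let $F_t^\pm=\sum_{i\le n}(\pm\mathcal L_t)^i/i!\in\fA(na_0,nb_0)$. Since $n\ge\max(2,2e\delta)$,
\[
\|F_t^\pm-e^{\pm\mathcal L_t}\|\le\sum_{i>n}(e\delta/i)^i\le2^{-n},\qquad
\|F_t^\pm\|\le2,\qquad\|I-F_t^-F_t^+\|\le4\cdot2^{-n}.
\]
Put $x_t'=F_t^+x_t^0$ and $O_{ts}=\Lambda_{st}F_t^+F_s^-$. Then $\sum_sO_{ts}O_{ts}^*\preceq16\Lambda_{tt}I\preceq\lambda I$, and
\[
\Big\|x_t'-\sum_sO_{ts}x_s'\Big\|=\Big\|F_t^+\sum_s\Lambda_{st}(I-F_s^-F_s^+)x_s^0\Big\|
\le2\sqrt\lambda\,2^{-n}\|X^0\|_F\le\epsilon\sqrt{\lambda/N}.
\]
So $X'$ satisfies (T). It satisfies (S) because its frames lie in $\cU(na_0,nb_0)$. Also $\|X-X'\|_F\le\epsilon/2$, so $Y$ is an observation of $X'$ with noise at most $\epsilon$. Apply Theorem~\ref{thm:main} to $X'$ and use the triangle inequality.

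(b) Let $\mathbf O=I-(I-\mathbf A\mathbf A^*/\kappa)^n$. Its blocks $O_{ts}$ lie in $\fA(2na_0,2nb_0)$. The spectrum of $\mathbf A\mathbf A^*$ lies in $\{0\}\cup[1,\kappa]$, so $\mathbf O\mathbf O^*\preceq\mathbf A\mathbf A^*$. Comparing diagonal blocks gives $\sum_sO_{ts}O_{ts}^*\preceq\lambda I$. The stacked video $\mathbf x=(x_t)_t$ lies in the range of $\mathbf A$, so
\[
\|\mathbf x-\mathbf O\mathbf x\|\le e^{-n/\kappa}\|X\|_F\le\epsilon\sqrt{\lambda/N}.
\]
This proves (T). The frames lie in $\cU(a_0,b_0)$, which gives (S).
\end{proof}

\subsection{Verifying the spatial assumption}

\begin{proof}[Proof of Proposition~\ref{prop:texture}]
Write $\Phi=\sum_i\gamma_iA_i$, where $i=(r,y)$ with $y\in\Gamma_r$. Column $(r,h)$ of $A_i$ is $|\Gamma_r|^{-1/2}\sigma_he_y$, and the columns of the other components vanish. There are at most $N^2$ indices and at most $\eta N$ columns. Under either assumption on $b$,
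\[
\sum_iA_i^*A_i=I,\qquad\sum_iA_iA_i^*\preceq\eta I .
\]
An entry of $\sum_iA_i^*P_\ell A_i$ vanishes unless its two columns have the same $r$ and the same translation. Its modulus is at most $1/\ell_0$. That matrix therefore has norm at most $(2b+1)/\ell_0$. Apply~\eqref{eq:nck1} with $s$ of order $\log N$, then Markov's inequality and a union bound. With probability at least $1-1/(2N)$,
\begin{equation}\label{eq:line}
\max_\ell\|P_\ell\Phi\|^2\le C\big((2b+1)/\ell_0+\eta\big)\log N .
\end{equation}

Let $\Phi'$ be an independent copy of $\Phi$. By rotation invariance, $\Phi^*\Phi-\Phi'^*\Phi'$ has the law of $\Phi^*\Phi'+\Phi'^*\Phi$. Jensen's inequality then gives $\EE\|\Phi^*\Phi-I\|^s\le2^s\,\EE\|\Phi^*\Phi'\|^s$. Apply~\eqref{eq:nck2} with $A_{ij}=A_i^*A_j$. The two identities above bound the first three quantities defining $\varsigma$ by $\sqrt\eta$, $\sqrt\eta$ and $\eta$.

The nonzero entries of the fourth matrix have the form $\langle\sigma_he_y,\sigma_{h'}e_{y'}\rangle/\sqrt{|\Gamma_r||\Gamma_{r'}|}$. A row fixes $(r,r',h,y')$, and a column fixes $(r,r',h',y)$. In a given row, each $h'$ allows at most one $y$, and similarly for columns. Each row and column thus has at most $|Q|$ nonzero entries, so the norm is at most $|Q|/N_0\le\eta$.

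Hence $\varsigma\le\sqrt\eta$, and $\|\Phi^*\Phi-I\|\le C\sqrt\eta\log N$ with probability at least $1-1/(2N)$. For small $c$ this is at most $1/2$. The line coherence is then at most twice the bound in~\eqref{eq:line}.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Count the lines that are missed in all $q$ frames showing $Bu_1$. The mean is $L(1-p)^q\ge Le^{-2pq}\ge\sqrt L$. The events for two different lines are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, some line is missed with probability at least $1-L^{-1/2}$. Given the data, that line of $Bu_1$ has a nondegenerate Gaussian law. It is therefore guessed exactly with probability zero.

(b) The first claim follows from Theorem~\ref{thm:rigid} with $\beta=1$ and Proposition~\ref{prop:texture}, as in~\eqref{eq:free}. For the second, apply Proposition~\ref{prop:texture} with $Q=K(\delta,0)$, so that $\Phi=X^\sharp$ and $\eta=T/N$. By~\eqref{eq:large}, all $T$ singular values of $X^\sharp$ are at least $0.95$ with probability at least $0.95$. Thus $\EE\|X^\sharp\|_*\ge0.9T$.

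Project each frame of $X^\sharp$ onto the span of its $pN$ measurement vectors, and call the result $X^\flat$. It fits the data exactly, so $\|\widetilde X\|_*\le\|X^\flat\|_*\le\sqrt T\|X^\flat\|_F$. Each frame is isotropic and independent of the scan, so $\EE\|X^\flat\|_F^2\le pT$. Therefore
\[
\sqrt T\,\EE\|\widetilde X-X^\sharp\|_F\ge\EE\|X^\sharp\|_*-\EE\|\widetilde X\|_*\ge(0.9-\sqrt p)\,T.\qedhere
\]
\end{proof}

\subsection{Open borders}\label{app:border}

Periodicity can be dropped for rigid motion, at the price of a margin and of an error that is exponentially small in $J$. Let the $x_t^0$ be images on $\ZZ^2$ with $x_t^0=\sum_s\Lambda_{st}x_s^0$ and $\sum_s|\Lambda_{st}|^2\le\lambda$. Let $x_t$ be the restriction of $\tau_{g_t}x_t^0$ to the frame, where $g_t\in\{-\delta,\dots,\delta\}^2$. Take $K=K(2\delta,0)$, suppose that $8\delta J<\min(L,W)$, and let $\mathsf C$ delete a margin of width $2\delta J$.

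\begin{proposition}
Replace $\G$ by $\mathsf C\G$ in~\eqref{eq:program} and in \textup{(S)}. Assume \textup{(S)}, \eqref{eq:rate} and $2J2^{-J}\|X\|_F\le\epsilon\sqrt{\lambda/N}$. With probability at least $1-(NT)^{-\beta}$, the bound~\eqref{eq:error} holds for $\widehat X-X$ with a margin of width $4\delta J$ deleted.
\end{proposition}

\begin{proof}
Let $Z=\mathsf C\G(X)$. No entry of $Z$ wraps around, so its columns are restrictions of true translates. For $v$ supported on the inner shells of one frame, the vector $v'$ of Lemma~\ref{lem:shell}, built from $O_{ts}=\Lambda_{st}\tau_{g_t-g_s}$, satisfies $Zv=Zv'$. For a unit vector $v$ on the outer shell of one frame,
\[
\|Zv\|\le\Big(\sum_{|h|=J}\omega_h^2\Big)^{1/2}\|X\|_F\le2J2^{-J}\|X\|_F\le\epsilon\sqrt{\lambda/N},
\]
because $|H|\le J^2|K|$ and $\omega_0^2\le4/|K|$. The conclusion of Lemma~\ref{lem:shell} thus holds without the restriction $|h|<J$. Repeat the proof of Theorem~\ref{thm:main} with the outer shell included in the blocks $Q_{(t,j)}$, and with $Q_\partial=0$ and $\cB=0$. This bounds $\|\mathsf C\G(\widehat X-X)\|_F$ by the right side of~\eqref{eq:error}. Every pixel outside the margin of width $4\delta J$ appears in this matrix with total squared weight one.
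\end{proof}

\end{document}
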